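# Quantum accessible information and the number of outcomes for linearly independent pure states

Claude

*Autonomous unpublished manuscript*

**Abstract.** By a theorem of Davies, the accessible information of an ensemble in dimension $m$ is attained by a measurement with at most $m^2$ outcomes. We determine the worst case for $m$ linearly independent pure states up to a term linear in $m$. For such states $m^2-m+1$ outcomes always suffice, while for every $m\ge6$ there is an equiprobable ensemble which needs more than $m^2-13m$. For real states the lower bound is $m^2/2-5m$, against the known upper bound $m(m+1)/2$. The proofs rest on the equality cases of the entropy inequalities in the optimality criterion of Holevo and Utkin. For linearly independent pure states these cases form a finite set of rays. We produce many of them by repeatedly splitting the degenerate minimum in the two-point inequality of Gross. The lower bounds concern exact optimality.

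## 1. Introduction

A natural measure of the complexity of an information-optimal measurement is its number of outcomes. Davies [4] showed that $m^2$ outcomes are enough in dimension $m$, and for real states $m(m+1)/2$ are enough [13]. Levitin [12] conjectured that an orthogonal measurement is optimal whenever the number of states does not exceed the dimension. For two states this has recently been confirmed, see [11], [3], [16] and the references there. For three states it was refuted by Shor [14], whose lifted trines in $\mathbb R^3$ need six outcomes.

The lifted trines belong to the *quantum pyramids* of Englert and Řeháček [7]. Holevo and Utkin [10], using the criterion of [9], reduced the problem for pyramids to tight lower bounds for the Shannon entropy, which are now all proved [10], [18], [1]. The optimal observable for a nearly flat pyramid has $m(m+1)/2$ outcomes when $3\le m\le6$. This effect disappears for $m\ge7$, where no pyramid needs more than $m+1$ outcomes. By additivity [17], tensor products of pyramids with $m$ states in total need at most $m^{\ln21/\ln6}<m^{1.7}$ outcomes. One may therefore ask whether, for linearly independent pure states, a quadratic number of outcomes is an accident of small dimensions. We know of no earlier quadratic lower bound for such states.

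In section 2 we recall the criterion and show that each of the entropy inequalities in question has finitely many equality cases. We also improve the bound of Davies to $m^2-m+1$ (theorem 1). Section 3 describes the degenerate minimum in the two-point inequality, from which our construction starts.

In section 4 we show that the improved bound is sharp up to $O(m)$, even for equiprobable states, and that the same holds for the real bound (theorem 2). The criterion is used in reverse: we first build an inequality with many equality cases and then read off the ensemble. The analytic part of the construction is proved in section 5.

## 2. Accessible information: an upper bound for the number of outcomes

Let $\mathcal E=\{\pi_j,\psi_j\}_{j=1}^m$, where $\pi_j>0$ and the unit vectors $\psi_j\in\mathbb C^m$ are linearly independent. An observable is a finite family $\mathcal M=\{M_k\}$ with $M_k\ge0$ and $\sum_kM_k=I$. It is *optimal* if it maximizes the mutual information $I(\mathcal E,\mathcal M)$ of the distribution $\pi_j\langle\psi_j,M_k\psi_j\rangle$. We denote by $N(\mathcal E)$ the least number of outcomes of an optimal observable.

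Let $\rho=\sum_j\pi_j\psi_j\psi_j^*$. The vectors $e_j=\sqrt{\pi_j}\rho^{-1/2}\psi_j$ are orthonormal, and we take them as the coordinate basis. Then $\rho$ has diagonal $\pi$. Conversely, every positive definite $\rho$ with diagonal $\pi$ comes from the ensemble $\psi_j=\pi_j^{-1/2}\rho^{1/2}e_j$.

We use natural logarithms and extend the entropy by homogeneity of degree two:
$$\eta(w)=-|w|^2\ln|w|^2,\qquad H(z)=\sum_j\eta(z_j)-\eta(\|z\|).$$
Rank-one observables correspond to decompositions $\rho=\sum_kz^{(k)}z^{(k)*}$ through $\rho^{1/2}M_k\rho^{1/2}=z^{(k)}z^{(k)*}$, and
$$I(\mathcal E,\mathcal M)=-\sum_j\pi_j\ln\pi_j-\sum_kH(z^{(k)}).$$

For a Hermitian matrix $\Lambda$ consider the *entropy inequality*
$$F_\Lambda(z)\equiv H(z)-\langle z,\Lambda z\rangle\ge0,\qquad z\in\mathbb C^m. \tag{1}$$
We call a vector $z\ne0$ with $F_\Lambda(z)=0$ a *zero*.

The criterion of [10, theorem 1 (iii)] says that for every $\rho>0$ there is a $\Lambda$ satisfying (1) such that $\rho$ has a decomposition into zeros. (One can take a subgradient at $\rho$ of the convex homogeneous function $\min\sum_kH(z^{(k)})$.) For any such $\Lambda$, a decomposition of $\rho$ is optimal if and only if it consists of zeros, because
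$$\sum_kH(z^{(k)})=\operatorname{Tr}\rho\Lambda+\sum_kF_\Lambda(z^{(k)}).$$

**Theorem 1.** *Let $\mathcal E$ consist of $m$ linearly independent pure states in $\mathbb C^m$.*

*(i) If (1) holds, its zeros lie on finitely many complex rays. Consequently, all components of all optimal observables for $\mathcal E$ are multiples of finitely many rank-one projectors.*

*(ii) $N(\mathcal E)\le m^2-m+1$.*

*Proof.* (i) Passing to principal submatrices, we may count only the unit zeros $z$ with no vanishing coordinate. Put $y_j=-\ln|z_j|^2$ and $Y=\operatorname{diag}(y)-\Lambda$. For every unit vector $z'$,
$$\langle z',Yz'\rangle=F_\Lambda(z')+\sum_j|z_j'|^2\ln\frac{|z_j'|^2}{|z_j|^2}.$$
Both terms are nonnegative. Hence $Y\ge0$, $Yz=0$, and every unit vector of $\ker Y$ has the same moduli as $z$. A two-dimensional subspace contains a unit vector with a vanishing coordinate, so $\ker Y=\mathbb Cz$. Thus $y$ determines the ray of $z$, and
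$$e^{-y_j}=\frac{(\operatorname{adj}Y)_{jj}}{\operatorname{Tr}\operatorname{adj}Y}. \tag{2}$$
The right-hand side is a rational function of $y$.

The set of these $y$ is definable in the real exponential field, so it is a finite union of analytic cells [6]. If it is infinite, it contains a nonconstant analytic arc $y(\tau)$. Let $f_1,\dots,f_n$, $n\ge1$, be a maximal $\mathbb Q$-linearly independent subfamily of the functions $y_j(0)-y_j(\tau)$. All the $y_j$ lie in the field $\mathbb C(f_1,\dots,f_n)$, and by (2) so do all the $e^{f_i}$.

This contradicts the theorem of Ax [2]: for $\mathbb Q$-linearly independent power series $f_1,\dots,f_n$ without constant terms, the field $\mathbb C(f_1,\dots,f_n,e^{f_1},\dots,e^{f_n})$ has transcendence degree at least $n+1$ over $\mathbb C$.

Now let $\mathcal M$ be optimal. All its rank-one refinements are optimal, so every nonzero vector in the range of $\rho^{1/2}M_k\rho^{1/2}$ is a zero. If $M_k\ne0$, this range is therefore one of the finitely many rays.

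(ii) The function $H$ is continuously differentiable, so a unit zero satisfies
$$(\Lambda z)_j=-z_j\ln|z_j|^2. \tag{3}$$
In particular $\bar z_j(\Lambda z)_j$ is real. Hence $\langle z,i[\Lambda,\Delta]z\rangle=0$ for every real diagonal matrix $\Delta$. If only scalar $\Delta$ commute with $\Lambda$, these are $m-1$ independent real linear conditions on $zz^*$.

Otherwise $\Lambda$ is block diagonal, with blocks of some sizes $a$ and $m-a$, and
$$F_\Lambda(z',z'')=F_\Lambda(z',0)+F_\Lambda(0,z'')+H(\|z'\|,\|z''\|).$$
Every zero is then supported in one block, and $a^2+(m-a)^2\le m^2-m+1$.

In both cases the projectors onto zeros span a real space of dimension at most $m^2-m+1$. Carathéodory's theorem for cones completes the proof. ∎

**Remark 1.** If $\Lambda$ is real, then $Y$ is real, so every zero is a multiple of a real vector.

The next lemma turns an inequality into an ensemble by the usual dimension count.

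**Lemma 1.** *Suppose that (1) holds and that:*

- *the zeros span $\mathbb C^m$;*
- *their projectors span a real space of dimension at least $D$;*
- *the distribution $\pi$ is interior to the cone in $\mathbb R^m$ generated by the vectors $(|z_j|^2)_j$, where $z$ runs over the zeros.*

*Then some ensemble of $m$ linearly independent pure states with probabilities $\pi$ has $N(\mathcal E)\ge D-m+1$. If $\Lambda$ is real, the states can be taken real.*

*Proof.* Let $\mathcal C$ be the cone generated by the finitely many projectors onto zeros. A linear map sends the relative interior of $\mathcal C$ onto that of its image. So some matrix in the relative interior of $\mathcal C$ has diagonal $\pi$.

The matrices in this relative interior with diagonal proportional to $\pi$ therefore form a nonempty open subset of a linear space of dimension at least $D-m+1$. This subset is not covered by the finitely many subspaces spanned by at most $D-m$ generators. Choose $\rho$ of unit trace in it, outside these subspaces.

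The matrix $\rho$ is a combination of all the generators with positive coefficients. Hence it is positive definite, and by remark 1 it is real if $\Lambda$ is. By theorem 1 (i) and the criterion, an optimal observable for the corresponding ensemble is a decomposition of $\rho$ into zeros. It has more than $D-m$ terms. ∎

## 3. Example: two pure states

It was observed in [10] that, when two equiprobable states merge, their entropy inequality becomes the two-point inequality of Gross [8]:
$$F_{\Lambda^0}(z)\equiv H(z_1,z_2)-\|z\|^2\ln2+|z_1-z_2|^2\ge0. \tag{4}$$
This formula defines the real matrix $\Lambda^0$.

Equality holds only for $z_1=z_2$. Indeed, if $|z_{1,2}|^2=(1\pm s)/2$, then
$$\ln2-H(z)=\sum_{k\ge1}\frac{s^{2k}}{2k(2k-1)},\qquad (|z_1|-|z_2|)^2=\sum_{k\ge1}\binom{2k}k\frac{4^{-k}s^{2k}}{2k-1},$$
and $\binom{2k}k4^{-k}\ge1/(2k)$, strictly for $k\ge2$.

The minimum is degenerate. For small $\zeta=a+ib$,
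$$F_{\Lambda^0}(1+\zeta,1-\zeta)=\tfrac43a^4+4b^2+O(a^6+a^2b^2). \tag{5}$$
To see this, note that the function is analytic near $0$, is even in each of $a$ and $b$, and equals $4b^2$ for $a=0$. For $b=0$ use $(1+a)^2\ln(1+a)=a+\frac32a^2+\frac13a^3-\frac1{12}a^4+\cdots$.

Thus, under magnification, (4) looks like a quartic well $\sigma^4$ on a real line. We shall see that two additional coordinates of small weight can turn one quartic well into two quartic wells of equal depth. This operation can be repeated, and it acts on all existing wells at once.

## 4. Multidimensional case

### 4.1. The lower bound for the number of outcomes: formulation and discussion

**Theorem 2.** *Let $m\ge6$, and let $\pi$ be a positive distribution on $m$ points with $\pi_1=\pi_2$, for instance the uniform one. There is an ensemble of $m$ linearly independent pure states with probabilities $\pi$ such that*
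$$N(\mathcal E)>m^2-13m.$$
*There is also such an ensemble of real states with $N(\mathcal E)>m^2/2-5m$.*

Together with theorem 1, this shows that the largest value of $N(\mathcal E)$ for $m$ linearly independent pure states is $m^2-\Theta(m)$, whether or not they are required to be equiprobable.

The minimum of $\sum_kH(z^{(k)})$ is the coherence of formation of $\rho$. It is also the entanglement of formation of the maximally correlated state $\sum_{i,j}\rho_{ij}|ii\rangle\langle jj|$, and the decompositions of the two states correspond bijectively [17]. Hence we have

**Corollary 1.** *For the entanglement of formation, every maximally correlated state of rank $m$ on $\mathbb C^m\otimes\mathbb C^m$ has an optimal decomposition with at most $m^2-m+1$ pure states. For $m\ge6$ some of these states need more than $m^2-13m$.*

The general upper bound here is the square of the rank [15], and the question of its sharpness was raised in [5].

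**Remark 2.** In our ensembles the first two states nearly coincide, and the others are nearly orthogonal to them and to one another. We do not estimate the information lost by using fewer outcomes, and it may be very small. Whether $m^2-m+1$ is attained exactly for large $m$ remains open.

### 4.2. The construction: splitting a degenerate minimum

Fix $\theta=0$ in the real case and $\theta=\pi/4$ in the complex case. For $\beta\in\{\pm1\}^k$ and $\sigma\in\mathbb R$ put $u_j=e^{i\theta(\beta_1+\dots+\beta_{j-1})}$ and
$$X_k(\beta,\sigma)=\bigl(u_{k+1},\,u_{k+1}\sigma;\ u_1\beta_1,\,u_1\beta_1\beta_2;\ \dots;\ u_k\beta_k,\,u_k\beta_k\sigma\bigr)\in\mathbb C^{2k+2}.$$
Here the pairs after the first are $(u_j\beta_j,u_j\beta_j\beta_{j+1})$, $1\le j\le k$, with $\sigma$ in place of $\beta_{k+1}$. In particular $X_0=(1,\sigma)$. These $2^k$ lines will carry the quartic wells.

Let $t\to\infty$ with $k$ fixed. We write $f=\tilde O(g)$ if $\|f\|\le g\ln^Ct$ for large $t$. The exponent $C$ may depend on $k$ and on the exponents in the hypotheses, and all estimates are uniform in the other variables. Put
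$$v=2^{-1/2}(1,1,0,\dots,0),\qquad \mathcal N=\{z\ne0:\ |z_1|^2+|z_2|^2\ge\tfrac23\|z\|^2\},$$
$$\varepsilon=t^{-5^k},\qquad K=\sqrt{3/2}\;t^{a_k},\qquad a_0=2,\quad a_{k+1}=5a_k+2.$$

Given an invertible matrix $T$, we say that $x$ is *located at* $(\beta,\sigma)$ if $\sigma=\tilde O(1)$ and, with $z=Tx$,
$$x=X_k(\beta,\sigma)+\tilde O(1/t),\qquad z=K\bigl(v+\tilde O(1/t)\bigr),\qquad \frac{z_1-z_2}{z_1+z_2}=\varepsilon(s+o(1)). \tag{6}$$
Here $s=\sigma$ for $k=0$ and $s=\beta_1\sigma_*$ for $k\ge1$, where $\sigma_*>1$ is the absolute constant of lemma 3 below.

**Proposition 1.** *For $k\ge0$, large $t$ and $\mu=(\mu_3,\dots,\mu_{2k+2})\in[-\frac12,\frac12]^{2k}$ there are an invertible matrix $T$ and a Hermitian matrix $\Lambda$ of size $2k+2$, continuous in $\mu$ and real if $\theta=0$, with the following properties. Put $\Phi(x)=F_\Lambda(Tx)$.*

*(a) The matrices $T^{-1}$ and $\Lambda-(\Lambda^0\oplus\operatorname{diag}\mu)$ are $\tilde O(1/t)$, and their first two columns are $\tilde O(\varepsilon)$.*

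*(b) For every $\beta$ and $\sigma=\tilde O(1)$ there is an $x$ located at $(\beta,\sigma)$ with $\Phi(x)\le\sigma^4+\tilde O(1/t)$.*

*(c) Suppose $Tx\in\mathcal N$ and $\Phi(x)\le\tilde O(1)\|x\|^2$. Then, after multiplication by a nonzero scalar, $x$ is located at some $(\beta,\sigma)$ and $\Phi(x)\ge\sigma^4-\tilde O(1/t)$.*

The proof is given in section 5. We first count the independent projectors supplied by the points $\sigma=\pm1$ of these lines. Let $m=2n$. For $\beta\in\{\pm1\}^n$ put
$$x_\beta=X_{n-1}((\beta_1,\dots,\beta_{n-1}),\beta_n),\qquad P_\beta=x_\beta x_\beta^*/m.$$

**Lemma 2.** *Let $n\ge3$. The coordinates of $x_\beta$ are linearly independent functions of $\beta$, and their span contains $1$ and $\beta_1$. The projectors $P_\beta$ span a real space of dimension*
$$D=m^2/2-3m+8\quad(\theta=0),\qquad D=m^2-10m+32\quad(\theta=\pi/4).$$

*Proof.* Let $U_n$ be the complex span of the coordinates, and let $V_j=\operatorname{span}\{1,\beta_j\}$. A product of spaces will mean the span of the products. The required dimension is $D_n=\dim U_n\overline{U_n}$.

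Let $U'$ and $U''$ be the spaces $U_{n-1}$ and $U_{n-2}$ in the variables $\beta_2,\dots,\beta_n$ and $\beta_3,\dots,\beta_n$ respectively. We have $U_1=V_1$ and
$$U_n=e^{i\theta\beta_1}U'\oplus\beta_1V_2.$$
The functions $e^{i\theta\beta_1}$ and $\beta_1$ form a basis of $V_1$. By induction, $\dim U_n=2n$ and $V_1\subset U_n$.

We have $\beta_1e^{\pm i\theta\beta_1}=\beta_1\cos\theta\pm i\sin\theta$, and both $V_2U'$ and $V_2\overline{U'}$ lie in $U'\overline{U'}$. Therefore
$$U_n\overline{U_n}=U'\overline{U'}\oplus\beta_1V_2(U'+\overline{U'}).$$
Since $V_2U'=V_2\otimes U''$ for $n\ge3$, it follows that
$$D_n=D_{n-1}+2\dim(U_{n-2}+\overline{U_{n-2}}),\qquad D_2=4.$$

For $\theta=0$ we have $\dim(U_j+\overline{U_j})=2j$, whence $D_n=2n^2-6n+8$.

For $\theta=\pi/4$ this dimension is $2$ if $j=1$. For $j\ge2$ the space equals $e^{i\theta\beta_1}U_{j-1}\oplus e^{-i\theta\beta_1}\overline{U_{j-1}}$, with $U_{j-1}$ in the variables $\beta_2,\dots,\beta_j$, and has dimension $4(j-1)$. Hence $D_n=4n^2-20n+32$. ∎

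### 4.3. Checking the optimality conditions: proof of theorem 2

First let $m=2n$, and apply proposition 1 with $k=n-1$. We shall correct $\Lambda$ so that (1) holds, with many exact zeros near $v$ and a zero near each $e_j$, $j\ge3$. The latter zeros allow us to prescribe $\pi$.

**Step 1: the minima near $v$.** Let $\mathcal L$ be the real span of the differences $P_\beta-P_{\beta'}$. Let $B$ be the closed ball of radius $t^{-1/2}$ about $0$ in $\mathcal L$. For $Q\in B$ put
$$g(\mu,Q)=\min_{Tx\in\mathcal N}\frac{\Phi(x)-2|x_2|^2+|x_1|^2-\langle x,Qx\rangle}{\|x\|^2}. \tag{7}$$
This function is continuous, and concave in $Q$. By (b) with $\sigma=\pm1$, we have $g\le-\max_\beta\operatorname{Tr}QP_\beta+\tilde O(1/t)$.

Hence (c) applies to every minimizer $x$. After normalization it gives
$$\Phi(x)-2|x_2|^2+|x_1|^2\ge(\sigma^2-1)^2-\tilde O(1/t).$$
It follows that $(\sigma^2-1)^2=\tilde O(t^{-1/2})$. So $x=x_\beta+o(1)$ for some $\beta\in\{\pm1\}^n$, which we call the *label* of $x$, and
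$$g(\mu,Q)=-\max_\beta\operatorname{Tr}QP_\beta+o(t^{-1/2}). \tag{8}$$

Fix a matrix $P$, independent of $t$, in the relative interior of $\operatorname{conv}\{P_\beta\}$ and outside the affine hull of any $D-1$ of the $P_\beta$. Let $\mathcal Q(\mu)$ be the set of maximizers of $g(\mu,Q)+\operatorname{Tr}QP$ over $B$. It is nonempty, convex and compact, and $\mu\mapsto\mathcal Q(\mu)$ has a closed graph.

For some $c>0$ we have $\max_\beta\operatorname{Tr}Q(P_\beta-P)\ge c\|Q\|$ on $\mathcal L$. By (8), for large $t$ the set $\mathcal Q(\mu)$ lies in the interior of $B$.

Define $\Lambda(\mu,Q)$ by
$$F_{\Lambda(\mu,Q)}(Tx)=\Phi(x)-2|x_2|^2+|x_1|^2-\langle x,Qx\rangle-g(\mu,Q)\|x\|^2.$$
This matrix still satisfies (a), and it is real if $\theta=0$. The function $F_{\Lambda(\mu,Q)}$ is nonnegative on $\mathcal N$ and vanishes at $Tx$ for every minimizer $x$ in (7).

**Step 2: the minima near $e_j$.** By (4), the function
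$$F_{\Lambda^0\oplus0}(z)=F_{\Lambda^0}(z_1,z_2)+H\bigl(\|(z_1,z_2)\|,z_3,\dots,z_m\bigr)$$
is nonnegative and vanishes only on the rays of $v,e_3,\dots,e_m$. For $j\ge3$ let $\mathcal N_j$ be the set of unit vectors with $|z_j|^2\ge2/3$. Choose $0<\delta\le1/2$ such that $F_{\Lambda^0\oplus0}\ge3\delta$ on the unit vectors outside $\mathcal N$ and all the $\mathcal N_j$. For $\mu\in[-\delta,\delta]^{m-2}$ and large $t$, property (a) makes $F_{\Lambda(\mu,Q)}$ positive on those vectors.

Let $g_j(\mu,Q)$ be the minimum of $F_{\Lambda(\mu,Q)}$ on $\mathcal N_j$. It is continuous in $(\mu,Q)$. If $\mu_j=\delta$, evaluation at $e_j$ gives $g_j\le-\delta+o(1)<0$. If $\mu_j=-\delta$, then $g_j\ge\frac23\delta-\frac13\delta-o(1)>0$.

Let $\hat\mu_j$ be the point of $[-\delta,\delta]$ nearest to $\mu_j+g_j(\mu,Q)$. By Kakutani's theorem, the map $(\mu,Q)\mapsto\{\hat\mu\}\times\mathcal Q(\mu)$ has a fixed point in $[-\delta,\delta]^{m-2}\times B$. The two sign conditions exclude $\mu_j=\pm\delta$, so all the $g_j$ vanish there.

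From now on $\Lambda$ denotes $\Lambda(\mu,Q)$ at this fixed point. It satisfies (1) and has a zero in every $\mathcal N_j$.

**Step 3: the span of the zeros.** Let $\mathcal B$ be the set of labels of the minimizers in (7). We claim that $P\in\operatorname{conv}\{P_\beta:\beta\in\mathcal B\}$ for large $t$.

If not, some unit $Q'\in\mathcal L$ satisfies $\operatorname{Tr}Q'(P-P_\beta)\ge c'$ for all $\beta\in\mathcal B$. The constant $c'>0$ can be taken independent of $t$, since there are finitely many possible sets $\mathcal B$. The one-sided derivative of $g+\operatorname{Tr}QP$ in the direction $Q'$ is the minimum of $\operatorname{Tr}Q'(P-xx^*/\|x\|^2)$ over the minimizers $x$. It is at least $c'-o(1)>0$, which is impossible at an interior maximum.

By the choice of $P$, the projectors $P_\beta$, $\beta\in\mathcal B$, span the whole $D$-dimensional space of lemma 2. A linear functional vanishing on these $x_\beta$ thus vanishes on all the $x_\beta$, so these vectors span $\mathbb C^m$. Linear independence survives an $o(1)$ perturbation and the action of $T$. Hence the zeros span $\mathbb C^m$, and their projectors span at least $D$ dimensions.

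By lemma 2, the functions $1\pm\beta_1$ are nonzero linear functionals of $x_\beta$. Neither can vanish on all of $\mathcal B$, so both signs of $\beta_1$ occur in $\mathcal B$.

**Step 4: the probabilities.** For a unit zero put $p_j=|z_j|^2$, and use the linear coordinates
$$\Bigl(p_1+p_2,\ \frac{p_1-p_2}{2\varepsilon\sigma_*},\ p_3,\dots,p_m\Bigr).$$
By (6) and step 3, there are two zeros whose coordinates tend to $(1,\pm1,0,\dots,0)$.

The inequalities $F_\Lambda(e_i)\ge0$ give $\mu_i\le o(1)$. Hence $F_{\Lambda^0\oplus0}=o(1)$ at every unit zero, and a zero $z\in\mathcal N_j$ tends to $e_j$ up to a phase. For this zero put $h=\max(|z_1|,|z_2|)=o(1)$. Equation (3) and property (a) give
$$h\ln h^{-2}\le O(h)+\tilde O(\varepsilon).$$
So $h=\tilde O(\varepsilon)$, and $p_1,p_2=o(\varepsilon)$. The coordinates of this zero therefore tend to the $j$-th unit vector.

These $m$ limit vectors form a basis of $\mathbb R^m$. The coordinates of $\pi$ are $(2\pi_1,0,\pi_3,\dots,\pi_m)$, which is a combination of this basis with positive coefficients. Thus all the hypotheses of lemma 1 hold for large $t$, and
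$$N(\mathcal E)\ge D-m+1=\begin{cases}m^2-11m+33,&\theta=\pi/4,\\ m^2/2-4m+9,&\theta=0.\end{cases}$$

For odd $m$, carry out the construction for the normalized probabilities $\pi_1,\dots,\pi_{m-1}$, and take $\Lambda\oplus0$. Since $F_{\Lambda\oplus0}(z,w)=F_\Lambda(z)+H(\|z\|,w)$, the inequality persists and acquires the zero $e_m$. Lemma 1 gives the bounds above with $m-1$ in place of $m$. These are $m^2-13m+45$ and $m^2/2-5m+27/2$. ∎

## 5. Proof of proposition 1

### 5.1. The double well

The following lemma describes one splitting. Primes on $\eta$ denote derivatives along the real axis.

**Lemma 3.** *There is a constant $\sigma_*>1$ with the following property. For all small $\nu_\pm>0$ there are real affine functions $\ell_\pm$, a real polynomial $q$ of degree at most two, real points $\sigma_\pm$, and real functions $\omega_\pm$ on a fixed neighbourhood of $\{\pm\sigma_*\}$. They are smooth jointly in $\sigma$ and $\nu=(\nu_+,\nu_-)$ up to $\nu=0$. The functions*
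$$\Psi(\sigma,w)=\sigma^4+q(\sigma)+\sum_\pm\Bigl[\eta(w_\pm)+\frac{|w_\pm-\ell_\pm(\sigma)|^2}{\nu_\pm}\Bigr],\qquad \sigma\in\mathbb R,\ w\in\mathbb C^2,$$
*and $W(\sigma)=\Psi(\sigma,\omega(\sigma))$ satisfy the following, uniformly in $\nu$.*

*(i) At $\nu=0$ we have $\sigma_\pm=\pm\sigma_*$ and $\omega=\ell$. The function $W_0=\sigma^4+q+\eta(\ell_+)+\eta(\ell_-)$, taken at $\nu=0$, is positive on $\mathbb R\setminus\{\pm\sigma_*\}$.*

*(ii) For $b=\pm1$ we have $W(\sigma_b+\tau)=(\kappa_b\tau)^4+O(|\tau|^5)$, with $\kappa_b$ between two positive constants. For $\sigma$ near $\pm\sigma_*$ and $w$ near $\ell(\sigma)$,*
$$\Psi(\sigma,w)\ge W(\sigma)+\|w-\omega(\sigma)\|^2.$$

*(iii) Let $\gamma(\sigma)=(1,\sigma,\omega_+(\sigma),\omega_-(\sigma))$. The matrix with columns $\gamma(\sigma_\pm),\gamma'(\sigma_\pm)$ has an inverse of norm $O(1/(\nu_+\nu_-))$.*

*Proof.* **The case $\nu=0$.** With $y=\sigma^2$ write
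$$\eta(\sigma+1)+\eta(\sigma-1)=G(y),\qquad \eta(\sigma+1)-\eta(\sigma-1)=\sigma G_1(y).$$
The function $G$ is continuously differentiable on $[0,\infty)$, and
$$G'(y)=-2-2\ln|y-1|-\frac2\sigma\ln\Bigl|\frac{\sigma+1}{\sigma-1}\Bigr|.$$
Expanding the logarithms, we get
$$G'(y)=-6+\sum_{j\ge1}\frac{2y^j}{j(2j+1)}\quad(y<1),\qquad G'(y)=-2-2\ln y-\sum_{j\ge1}\frac{2y^{-j}}{j(2j-1)}\quad(y>1),$$
$$G_1(y)=-4-4\ln y-\sum_{j\ge1}\frac{4y^{-j}}{j(4j^2-1)}\quad(y>1).$$
Hence $G''>0$ on $[0,1)$, while for $y>1$
$$\frac{y^2}2G'''(y)=1-\sum_{j\ge1}\frac{j+1}{2j-1}\,y^{-j},\qquad \frac{y^2}4G_1''(y)=1-\sum_{j\ge1}\frac{j+1}{4j^2-1}\,y^{-j}.$$

The first expression has a positive derivative and increases from $-\infty$ to $1$. Let $y_*=\sigma_*^2$ be its only root. The function $G''$ decreases on $(1,y_*)$ and then increases to $0$. The second expression is larger than the first. Therefore
$$G''(y_*)<0,\qquad G'''(y_*)=0,\qquad G''''(y_*)>0,\qquad G_1''(y_*)>0. \tag{9}$$
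Moreover, $G''(y)>G''(y_*)$ for all $y\ge0$ other than $1$ and $y_*$.

Put $c^2=-2/G''(y_*)$, and let $W_0$ be $c^2$ times the difference between $G$ and its second-order Taylor polynomial at $y_*$. This function is strictly convex in $y$ and has a zero of order exactly four at $y_*$. Since $\eta(ca)=c^2\eta(a)-a^2c^2\ln c^2$, it has the form required in (i), with $\ell_\pm=c(\sigma\pm1)$.

**Continuation in $\nu$.** The four points $c(\pm\sigma_*\pm1)$ are nonzero. For real $a$ near them and a small scalar $\nu$, let $\omega_\nu(a)$ be the solution near $a$ of
$$\omega=a-\tfrac\nu2\eta'(\omega). \tag{10}$$
It is a critical point of $w\mapsto\eta(w)+|w-a|^2/\nu$ on $\mathbb C$. The critical value is $\varphi_\nu(a)=\eta(\omega)+\nu\eta'(\omega)^2/4$. Both $\omega_\nu(a)$ and $\varphi_\nu(a)$ are smooth in $(a,\nu)$ across $\nu=0$. For small $\nu>0$ the Hessian in $w$ is at least $2I$ on a fixed disc about $a$, which will give the inequality in (ii).

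Consider
$$W(\sigma)=\sigma^4+p(\sigma)+\varphi_{\nu_+}(c_+(\sigma+1))+\varphi_{\nu_-}(c_-(\sigma-1)),\qquad\deg p\le3.$$
We solve the eight equations $W^{(j)}(\sigma_\pm)=0$, $0\le j\le3$, for $c_\pm$, $\sigma_\pm$ and the four coefficients of $p$. At $\nu=0$ the function $W_0$ is a solution. There, the derivatives with respect to $\sigma_\pm$ enter only the equations with $j=3$, through $W_0''''(\pm\sigma_*)\ne0$.

The Jacobian is therefore invertible unless some nontrivial combination of $1,\sigma,\sigma^2,\sigma^3,\eta(\sigma+1),\eta(\sigma-1)$ has triple zeros at both points $\pm\sigma_*$. The even and odd parts of such a combination are
$$\alpha_0+\alpha_1y+\alpha_2G(y),\qquad \sigma\bigl(\alpha_3+\alpha_4y+\alpha_5G_1(y)\bigr).$$
Each has a triple zero at $y_*$, so all the $\alpha_i$ vanish by (9).

The implicit function theorem now gives a smooth family of solutions. A translation of $\sigma$, trivial at $\nu=0$, removes the cubic term. This defines $q$ and $\ell_\pm$, and we put $\omega_\pm(\sigma)=\omega_{\nu_\pm}(\ell_\pm(\sigma))$. Assertion (ii) follows.

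**The determinant.** Subtract from the last two rows of the matrix in (iii) the combinations $\ell_\pm$ of the first two. By (10), its determinant is $\nu_+\nu_-(d_0+o(1))$ for a constant $d_0$. Here $d_0\ne0$ unless some nontrivial combination of $1,\sigma,\eta'(\sigma+1),\eta'(\sigma-1)$ has double zeros at both points $\pm\sigma_*$.

The odd part of such a combination is $\sigma(\alpha_0+\alpha_1G'(y))$, and it is trivial because $G''(y_*)\ne0$. The even part is $\alpha_2+\alpha_3(\eta'(\sigma+1)-\eta'(\sigma-1))$. Its derivative at $\sigma_*$ is $-4\alpha_3\ln\frac{\sigma_*+1}{\sigma_*-1}$, so it is trivial too. The entries of the matrix are bounded, and (iii) follows. ∎

### 5.2. The induction

**The case $k=0$.** Take $\Lambda=\Lambda^0$ and
$$Tx=\tfrac{\sqrt3}2t^2\,(x_1+x_2/t,\ x_1-x_2/t).$$
Property (a) is clear, and (b) follows from (5) with $x=(1,\sigma)$.

Under the hypothesis of (c), the vector $z=Tx$ satisfies $F_{\Lambda^0}(z)\le\tilde O(t^{-2})\|z\|^2$. Its ray therefore tends to that of $v$. Normalize so that $x=(1,t(a+ib))$, with $a,b=o(1)$. By (5),
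$$t^4(a^4+b^2)\le\tilde O(1)(1+t^2a^2+t^2b^2).$$
Hence $a=\tilde O(1/t)$ and $b=\tilde O(t^{-2})$. Using (5) again, we obtain (c) with $\sigma=ta$.

**Adding two coordinates.** Let $m=2k+2$. Take $T,\Lambda,K,\Phi$ at level $k$, *with $t^5$ in place of $t$*. Their errors are $\tilde O(t^{-5})$, and their $\varepsilon$ is the one required at level $k+1$.

Denote the two new parameters by $\mu_\pm$ and put
$$L_\pm=1+\ln K^2-\mu_\pm.$$
These numbers are of order $\ln t$. Apply lemma 3 with $\nu_\pm=1/L_\pm$. Extend $\ell_\pm$ to linear forms and $q$ to a Hermitian form in $(x_1,x_2)$, with real coefficients. We do this so that at $(x_1,x_2)=(u,u\sigma)$, $|u|=1$, they take the values $u\ell_\pm(\sigma)$ and $q(\sigma)$.

With $z=Tx$ and $w\in\mathbb C^2$, define $\Lambda'$ by
$$\langle(z,w),\Lambda'(z,w)\rangle=\langle z,\Lambda z\rangle-q(x)+\sum_\pm\Bigl[\mu_\pm|w_\pm|^2+L_\pm\bigl(2\operatorname{Re}\bar w_\pm\ell_\pm(x)-|\ell_\pm(x)|^2\bigr)\Bigr].$$
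Put $\hat\Phi(x,w)=F_{\Lambda'}(Tx,w)$. We derive two estimates from the identity
$$H(z,w)-H(z)=\eta(w_+)+\eta(w_-)+\int_{\|z\|^2}^{\|z\|^2+\|w\|^2}(1+\ln s)\,ds. \tag{11}$$

First, let $(z,w)\in\mathcal N$. Then $z\in\mathcal N$ and $|w_\pm|\le\|z\|$, so the right-hand side of (11) is at least $\|w\|^2$. Since $\mu_\pm\le1/2$,
$$\hat\Phi(x,w)\ge\Phi(x)+\tfrac14\|w\|^2-\tilde O(1)\|x\|^2. \tag{12}$$

Second, let $x$ be located at $(\beta,\sigma)$, let $u=u_{k+1}$, and let $w=\tilde O(1)$. The integral in (11) is then $(1+\ln K^2)\|w\|^2+\tilde O(t^{-5})$. By the choice of $L_\pm$,
$$\hat\Phi(x,uw)=\Phi(x)-\sigma^4+\Psi(\sigma,w)+\tilde O(t^{-5}). \tag{13}$$

**Magnification.** Define a linear map $R$ of $\mathbb C^4$ by
$$R\gamma(\sigma_b)=(e^{i\theta b},0,b,0),\qquad R\gamma'(\sigma_b)=t\kappa_b\,(0,e^{i\theta b},0,b),\qquad b=\pm1.$$
It is invertible because $\cos\theta\ne0$, and $R=\tilde O(t)$ by lemma 3 (iii).

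Define $x'=S(x,w)$ by
$$(x_1',x_2',x_{m+1}',x_{m+2}')=R(x_1,x_2,w_+,w_-)$$
and, when $k\ge1$, by
$$x_j'=x_j\quad(3\le j<m),\qquad x_m'=\frac{2x_m-(\sigma_++\sigma_-)x_{m-1}}{\sigma_+-\sigma_-}.$$
The map $S$ is invertible and is $\tilde O(t)$. Put $T'=t^2(T\oplus I)S^{-1}$. Then
$$T'x'=t^2(Tx,w),\qquad \Phi'(x')\equiv F_{\Lambda'}(T'x')=t^4\hat\Phi(x,w).$$

The matrices $T'$ and $\Lambda'$ are continuous in the parameters, and real if $\theta=0$. Property (a) follows from $T'^{-1}=t^{-2}S(T^{-1}\oplus I)$, the definition of $\Lambda'$, and (a) at level $k$.

Suppose that $x$ is located at $(\beta,\sigma)$, where $\sigma=\sigma_b+\tau$ and $\tau=o(1)$. Let $w=\omega(\sigma)+r$ and $\sigma'=t\kappa_b\tau$. Taylor's formula for $\gamma$ gives
$$S(x,uw)=X_{k+1}((\beta,b),\sigma')+\tilde O\bigl(|\tau|+t\tau^2+t\|r\|+t^{-4}\bigr). \tag{14}$$
Consequently $S(x,uw)$ is located at $((\beta,b),\sigma')$ whenever
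$$\tau=\tilde O(1/t),\qquad r=\tilde O(t^{-2}). \tag{15}$$
Indeed, (14) gives the first relation in (6). The second holds because the new value of $K$ is $t^2K$, while $w/K=\tilde O(t^{-5})$. The ratio in the third relation is unchanged, and for $k=0$ we have $\sigma=b\sigma_*+o(1)$.

**Proof of (b).** Given $(\beta,b)$ and $\sigma'=\tilde O(1)$, take $\tau=\sigma'/(t\kappa_b)$ and $r=0$. Choose $x$ by (b) at level $k$. Then (15) holds. By (13) and lemma 3 (ii), the vector $x'=S(x,uw)$ satisfies
$$\Phi'(x')\le t^4W(\sigma_b+\tau)+\tilde O(1/t)=\sigma'^4+\tilde O(1/t).$$

**Proof of (c).** Let $x'=S(x,\hat w)$ satisfy the hypothesis of (c). Then
$$\hat\Phi(x,\hat w)\le\tilde O(t^{-4})\|x'\|^2\le\tilde O(t^{-2})(\|x\|^2+\|\hat w\|^2). \tag{16}$$
By (12), $\Phi(x)+\frac18\|\hat w\|^2\le\tilde O(1)\|x\|^2$, so (c) at level $k$ applies to $x$. After a common normalization, $x$ is located at some $(\beta,\sigma)$, we have $\Phi(x)\ge\sigma^4-\tilde O(t^{-5})$, and hence $\hat w=\tilde O(1)$. Write $\hat w=uw$. From (13) and (16),
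$$\Psi(\sigma,w)\le\hat\Phi(x,\hat w)+\tilde O(t^{-5})\le o(1). \tag{17}$$

We next show that $\sigma$ is near one of the two wells. Put $d_\pm=w_\pm-\ell_\pm(\sigma)$. We have $|w_\pm|\le C\max(1+|\sigma|,|d_\pm|)$ and $d_\pm=\tilde O(1)$. Therefore
$$\eta(w_\pm)\ge-C'(1+|\sigma|^3)-C'|d_\pm|^2\ln\ln t.$$
Since $L_\pm$ are of order $\ln t$, for large $t$
$$\Psi(\sigma,w)\ge\sigma^4-C''(1+|\sigma|^3)+\tfrac12\sum_\pm L_\pm|d_\pm|^2.$$
By (17), $\sigma=O(1)$ and $d_\pm=o(1)$. It follows that $\Psi(\sigma,w)\ge W_0(\sigma)-o(1)$. By lemma 3 (i), there is a sign $b$ for which $\tau=\sigma-\sigma_b$ and $r=w-\omega(\sigma)$ are both $o(1)$.

Lemma 3 (ii) now gives $\Psi(\sigma,w)\ge c_0\tau^4+\|r\|^2$ with a constant $c_0>0$. By (14), $\|x'\|\le\tilde O(1)(1+t|\tau|+t\|r\|)$. Inserting these into (17) and the first inequality of (16), we obtain
$$c_0\tau^4+\|r\|^2\le\tilde O(t^{-4})+\tilde O(t^{-2})(\tau^2+\|r\|^2).$$
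This implies (15), so $x'$ is located at $((\beta,b),\sigma')$. Finally, by (17) and lemma 3 (ii),
$$\Phi'(x')\ge t^4W(\sigma_b+\tau)-\tilde O(1/t)\ge\sigma'^4-\tilde O(1/t).$$
This completes the induction. ∎
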